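# Optimal Mann and two-step iterations for Hölder continuous accretive operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the equation $Sx=f$ for a strongly accretive operator $S$ that is defined on the whole space and is $\nu$-Hölder, $0\le\nu<1$, on a ball around the solution. In the real spaces $\ell_p$ and $L_p(0,1)$, $1<p\le2$, and for all sufficiently large Hölder constants, the least worst-case error of a deterministic method with $n$ evaluations of $S$ has exact order $n^{1/p-1/(1-\nu)}$. A two-step iteration attains this order for every $\nu$, and the Mann iteration attains it if $\nu<1-p/2$. In every $p$-smooth Banach space a multi-step iteration gives the same upper bound, at the cost of a doubly logarithmic factor in the number of evaluations.*

**Key words:** *Mann iterations, Ishikawa iterations, strongly accretive mappings, $p$-smooth Banach spaces, Hölder continuity, oracle complexity*

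**AMS subject classifications:** Primary 47H06, 47J25; Secondary 65J15, 65Y20

## 1. Introduction

Let $X$ be a real Banach space and let $S:X\to X$ be strongly accretive with constant $k$. Suppose that the equation
$$Sx=f \tag{1}$$
has a solution $x^*$. We ask how many evaluations of $S$ are needed to approximate $x^*$, and which iterations get by with this number.

The classical methods look for the fixed point of $Tx=x-(Sx-f)/k$. In the form needed here, they map a point $x$ to $y_m$, where
$$y_0=x,\qquad y_{i+1}=(1-\alpha)x+\alpha Ty_i. \tag{2}$$
The cases $m=1,2,3$ are the iterations of Mann [11], Ishikawa [7] and Noor [14]. Their convergence has been studied extensively (cf. e.g. [3, 15]). Rhoades and Soltuz [16] introduced the scheme for general $m$ and showed that, under standard assumptions, it converges if and only if the Mann iteration does. This leaves open which scheme is faster.

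Kazimierski [8] constructed Mann iterations in $p$-smooth spaces whose step sizes minimize a certified error bound. He preferred the Mann iteration because of the equivalence theorems and a scalar example. To test this preference one needs the best possible rate over all methods.

We assume that the starting point is within distance $R$ of $x^*$ and that, for some $0\le\nu<1$,
$$\|Sx-Sy\|\le H\|x-y\|^\nu\qquad\text{if }\|x-x^*\|\le 3R,\ \|y-x^*\|\le3R. \tag{3}$$
For $\nu=0$ this only says that $S$ is bounded on the ball, so the discontinuous operators of [8] are included. For an accuracy $0<\varepsilon\le R$ and for $p+\nu>1$ put
$$\kappa=\frac{H}{k\,\varepsilon^{1-\nu}},\qquad \gamma=\frac{p}{p-1+\nu}.$$

The one-step estimate of [8] leads to $O(\kappa^{p/(p-1)})$ evaluations. For $p=2$ and $\nu=0$ this is the rate $n^{-1/2}$ of Bruck [2]. The usual argument for uniformly continuous operators leads to $O(\kappa^{1+1/\nu})$ evaluations. In Hilbert space, variants of the extragradient method [9] need only $O(\kappa^{2/(1+\nu)})$ evaluations, see Nemirovski [12] and Stonyakin et al. [17]. The non-Euclidean results in those papers concern monotone operators from $X$ to $X^*$ and do not apply to accretive operators. To our knowledge, the optimal exponent for $0<\nu<1$ was not known in $\ell_p$ or $L_p$ for any $p\ne2$.

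We prove the following.

- **Lower bound.** In the real spaces $\ell_p$ and $L_p(0,1)$, $1\le p<\infty$, every deterministic method needs more than $(\kappa/32)^\gamma$ evaluations, provided that $\varepsilon\le R/16$, $H\ge12kR^{1-\nu}$ and $\kappa\ge32$. In $\ell_p$ this also holds for randomized methods (Theorem 6.2).
- **Two steps suffice.** In $L_p$ spaces with $1<p\le2$, a fixed convex combination of the Mann step and the Ishikawa step needs $O(\kappa^\gamma)$ evaluations (Theorem 5.2). Thus the lower bound is sharp, and further inner steps cannot improve the order.
- **One step suffices for rough operators.** In $L_p$ spaces with $1<p<2$, the Mann iteration needs $O(\kappa^\gamma)$ evaluations if $\nu<1-p/2$, and $O(\kappa^2)$ if $\nu>1-p/2$ (Theorem 4.3). In complex $L_p$ the second bound is sharp (Proposition 4.4).
- **General spaces.** In every $p$-smooth space, $1\le p\le2$, the scheme (2) with slowly growing $m$ needs $O(\kappa^\gamma\log\log(\kappa+3))$ evaluations (Theorem 3.3).

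For example, if $p=4/3$ and $\nu=1/4$, the two standard arguments give $\kappa^4$ and $\kappa^5$. The true order is $\kappa^{16/7}$, and the Mann iteration attains it. In Hilbert space, by contrast, the Mann iteration is not optimal for any $\nu>0$.

The upper bounds in $L_p$, $p<2$, rest on a locality property of accretive operators (Lemma 4.1). On a set where $x-y$ is small, $Sx-Sy$ can be large only if the accretivity inequality for $x,y$ is far from an equality. Other rigidity phenomena for contractions outside Hilbert space are known, see Lemmens and van Gaans [10] and Glück [6]. Davydov et al. [4] show that explicit steps behave better in finite-dimensional $\ell_1$ and $\ell_\infty$ than in Euclidean space. Our lower bound uses the resisting oracle technique of Nemirovsky and Yudin [13], with a hard operator built from one pass of a sorting algorithm.

Section 2 fixes the notation. Sections 3, 4 and 5 contain the iterations, and Section 6 contains the lower bound.

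## 2. Preliminaries

For $1\le p<\infty$ let $J_p$ be the subdifferential of $\frac1p\|\cdot\|^p$. For $x\ne0$, its elements are the functionals $j$ with $\langle x,j\rangle=\|x\|^p$ and $\|j\|=\|x\|^{p-1}$.

**Definition 2.1.** *An operator $S:X\to X$ is* strongly accretive *with constant $k>0$ if for all $x,y$ some $j\in J_p(x-y)$ satisfies*
$$\langle Sx-Sy,j\rangle\ge k\|x-y\|^p.$$
*It is* accretive *if this holds with $k=0$.*

The definition does not depend on $p$. If $U$ is nonexpansive, then $I-U$ is accretive.

**Definition 2.2.** *The space $X$ is $p$-smooth if there is a constant $G_p$ such that, for all $x,y$ and all $j\in J_p(x)$,*
$$\|x+y\|^p\le\|x\|^p+p\langle y,j\rangle+G_p\|y\|^p.$$

Every Banach space is $1$-smooth with $G_1=2$. For $1<s<\infty$ the spaces $L_s$ and their subspaces are $\min\{s,2\}$-smooth [18].

Replacing $S$ by $(S-f)/k$ and $H$ by $H/k$, we assume from now on that $f=0$ and $k=1$. Then $T=I-S$ and $\kappa=H\varepsilon^{\nu-1}$. We take $0$ as the starting point.

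**Definition 2.3.** *For $0\le\nu<1$, the class $\mathcal S(\nu,H,R)$ consists of all $S:X\to X$ that are strongly accretive with constant $1$, have a zero $x^*$ with $\|x^*\|\le R$, and satisfy (3).*

Strong accretivity gives $\|x-y\|\le\|Sx-Sy\|$. Hence $x^*$ is unique, $H\ge R^{1-\nu}$, and $T$ satisfies (3) with $2H$ in place of $H$.

**Definition 2.4.** *A step $x\mapsto x^+$ with step size $\alpha$ has* order *$r>1$ if there are $K\ge1$ and $0<\sigma_0\le1/3$, depending only on $p,\nu,r,G_p$, with the following property. Whenever $S\in\mathcal S(\nu,H,R)$,*
$$\|x-x^*\|\le\rho\le R\qquad\text{and}\qquad 0<\sigma:=\alpha H\rho^{\nu-1}\le\sigma_0,$$
*we have*
$$\|x^+-x^*\|^p\le(1-\alpha)\|x-x^*\|^p+K\sigma^r\rho^p. \tag{4}$$
*The step may depend on $\sigma$ as well as on $\alpha$.*

In this situation $\alpha\le\sigma$. We shall use the abbreviations
$$\tau=(\alpha H)^{1/(1-\nu)},\qquad \beta=\frac{p\nu}{1-\nu}.$$
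They satisfy
$$\tau^p=\sigma^{p/(1-\nu)}\rho^p=\sigma^{p+\beta}\rho^p. \tag{5}$$

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p$ and $\nu$. In all proofs of one-step estimates we translate the space so that $x^*=0$.

## 3. Multi-step iterations on $p$-smooth spaces

Following the idea of [8], we maintain a bound $\rho_n$ for the error and choose the step size that minimizes the next bound. Fix a step of order $r$ and put $r'=r/(r-1)$. After enlarging $K$ we may assume that
$$c_0:=(rK)^{-1/(r-1)}\le\sigma_0.$$

**Algorithm 3.1 [Iteration with certified error].**

$(S_0)$ *Set $x_0=0$, $\rho_0=R$ and $n=0$.*

$(S_1)$ *Stop if $\rho_n\le\varepsilon$. Otherwise put $\kappa_n=H\rho_n^{\nu-1}$.*

$(S_2)$ *Put $\alpha_n=c_0\kappa_n^{-r'}$, $\sigma_n=\alpha_n\kappa_n$ and $\rho_{n+1}=(1-\alpha_n/r')^{1/p}\rho_n$.*

$(S_3)$ *Obtain $x_{n+1}$ from $x_n$ by the step with parameters $\alpha_n,\sigma_n$.*

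$(S_4)$ *Increase $n$ by one and return to $(S_1)$.*

**Theorem 3.2.** *Let $S\in\mathcal S(\nu,H,R)$ and $0<\varepsilon\le R$. For a step of order $r$, Algorithm 3.1 satisfies $\|x_n-x^*\|\le\rho_n$ and stops after at most*
$$1+\frac{p}{c_0(1-\nu)}\,\kappa^{r'}$$
*steps. For $r=p/(1-\nu)$ the exponent $r'$ equals $\gamma$.*

**Proof.** Since $\kappa_n\ge1$, we have $\sigma_n=(rK\kappa_n)^{-1/(r-1)}\le\sigma_0$. Moreover $K\sigma_n^r=\alpha_n/r$. The error bound therefore follows from (4) by induction. Next,
$$\kappa_{n+1}^{r'}=\kappa_n^{r'}\Big(1-\frac{\alpha_n}{r'}\Big)^{-r'(1-\nu)/p}\ge\kappa_n^{r'}\Big(1+\frac{(1-\nu)\alpha_n}{p}\Big)=\kappa_n^{r'}+\frac{c_0(1-\nu)}p .$$
The algorithm stops as soon as $\kappa_n\ge\kappa$. □

It remains to find steps of order $p/(1-\nu)$. The scheme (2) is the Picard iteration for an implicit step, an idea which also underlies [12].

**Theorem 3.3.** *Let $X$ be $p$-smooth, $1\le p\le2$, and let $p+\nu>1$. Let $m\ge1$ be the least integer with $\nu^m\log_2(1/\sigma)\le1$. Then the step $x^+=y_m$ defined by (2) has order $p/(1-\nu)$. With this step, Algorithm 3.1 uses at most $C\kappa^\gamma\log\log(\kappa+3)$ evaluations of $S\in\mathcal S(\nu,H,R)$, where $C$ depends only on $p,\nu,G_p$.*

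**Proof.** Let $\sigma\le1/3$. We have $\|y_1-x\|=\alpha\|Sx\|\le\sigma\rho$. If $\|y_i-x\|\le\rho$, then
$$\|y_{i+1}-x\|\le\alpha\|Ty_i-Tx\|+\alpha\|Sx\|\le3\sigma\rho\le\rho.$$
So (3) applies to all the points $y_i$. The numbers $\delta_i=\|y_i-y_{i-1}\|/\rho$ satisfy $\delta_1\le\sigma$ and $\delta_{i+1}\le2\sigma\delta_i^\nu$. By the choice of $m$,
$$\delta_m\le(2\sigma)^{(1-\nu^m)/(1-\nu)}\le(4\sigma)^{1/(1-\nu)}.$$

Put $y=y_{m-1}$ and choose $j\in J_p(y)$ with $\langle Sy,j\rangle\ge\|y\|^p$. We have $x^+-y=(1-\alpha)(x-y)-\alpha Sy$, and convexity gives $p\langle x-y,j\rangle\le\|x\|^p-\|y\|^p$. Therefore
$$
\begin{aligned}
\|x^+\|^p&\le\|y\|^p+p\langle x^+-y,j\rangle+G_p\delta_m^p\rho^p\\
&\le(1-\alpha)\|x\|^p-(p-1)\alpha\|y\|^p+G_p(4\sigma)^{p/(1-\nu)}\rho^p .
\end{aligned}
$$
This proves (4). Until the algorithm stops we have $1/\sigma_n\le(rK\kappa)^{1/(r-1)}$, so each step costs $O(\log\log(\kappa+3))$ evaluations. □

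## 4. Mann iterations on $L_p$

In this section and the next, $X=L_p(\mu;V)$, where $\mu$ is any measure, $V$ is a real Hilbert space and $1<p\le2$. The choices $V=\mathbb R$ and $V=\mathbb C=\mathbb R^2$ give the real and the complex $L_p$ spaces. Put $q=p/(p-1)$. The duality mapping acts pointwise by $\varphi(a)=|a|^{p-2}a$. We write
$$D(x,y)=\langle Sx-Sy,\varphi(x-y)\rangle,\qquad D(x)=D(x,x^*),$$
$$B(x,y)=\|x\|^p-\|y\|^p-p\langle x-y,\varphi(y)\rangle .$$

For $s,t\ge0$ let $g(t,s)=s^2(t+s)^{p-2}$, with $g(0,0)=0$. This function is familiar from the analysis of the $p$-Laplacian [1, 5]. If $a,h,h'\in V$ and $s>0$, then
$$|\varphi(a+h)-\varphi(a)|\lesssim s(|a|+s)^{p-2}\le s^{p-1}\qquad\text{if }|h|\le s, \tag{6}$$
$$g(|a|,|h|)\lesssim|a+h|^p-|a|^p-p\,\varphi(a)\cdot h\lesssim g(|a|,|h|). \tag{7}$$
If $|h|$, $|h'|$ and $|h+h'|$ are at most $s$, then also
$$|\varphi(a+h)+\varphi(a+h')-\varphi(a)-\varphi(a+h+h')|\lesssim s^2(|a|+s)^{p-3}. \tag{8}$$
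To verify these, put $s=|h|$ in (7). For $s\le|a|/4$ all three estimates follow from Taylor's formula. For $s>|a|/4$ the upper bounds are immediate. The lower bound then follows from strict convexity, homogeneity and compactness in a plane containing $a$ and $h$.

For $p<2$, any $x,u\in X$ and any measurable set $Y$ we have
$$\int_Yg(|x|,|u|)\,d\mu\le2\sum_{j\ge1}2^{j(p-2)}\|u1_{Z_j}\|^p,\qquad Z_j=Y\cap\{|x|\le2^j|u|\}. \tag{9}$$
Indeed, the integrand is at most $|u|^p$ on $Z_1$ and at most $2^{(j-1)(p-2)}|u|^p$ on $Z_j\setminus Z_{j-1}$. It vanishes on the rest of $Y$.

The next lemma is the main tool. It uses accretivity at points which the iteration never visits.

**Lemma 4.1 [Locality].** *Let $1<p<2$. There is $K_0=K_0(p)$ with the following property. Let $S\in\mathcal S(\nu,H,R)$, let $x,y$ be within distance $2R$ of $x^*$, and let $Z$ be measurable. If $t>0$ and $t\ge K_0\|(x-y)1_Z\|$, then*
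$$\|(Sx-Sy)1_Z\|\le K_0\big(Ht^\nu+D(x,y)\,t^{1-p}\big).$$

**Proof.** If $t>3R$, then $\|Sx-Sy\|\le H(4R)^\nu\le2Ht^\nu$. So assume $t\le3R$. Put
$$v=x-y,\qquad x_i=y+\tfrac i3v,\qquad a_i=Sx_i-Sx_{i-1},\qquad A=\max_{1\le i\le3}\|a_i1_Z\|.$$
The three numbers $\langle a_i,\varphi(v)\rangle$ are nonnegative by accretivity, and their sum is $D:=D(x,y)$.

Let $(i,j,l)$ be one of the triples $(0,1,2)$, $(1,2,3)$, $(0,1,3)$, and put $b=j-i$, $c=l-j$. Take $h$ supported in $Z$ with $\|h\|=t$, and let $u=x_j+h/3$. Accretivity for the pairs $u,x_i$ and $x_l,u$ gives
$$\langle Su-Sx_i,\varphi(v+h/b)\rangle\ge0,\qquad\langle Sx_l-Su,\varphi(v-h/c)\rangle\ge0.$$
We add these inequalities and use $\langle Sx_l-Sx_i,\varphi(v)\rangle\le D$. This yields
$$\langle Su-Sx_i,\psi_1\rangle+\langle Sx_l-Su,\psi_2\rangle\ge-D, \tag{10}$$
where $\psi_1=\varphi(v+h/b)-\varphi(v)$ and $\psi_2=\varphi(v-h/c)-\varphi(v)$.

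Both $\psi_1$ and $\psi_2$ are supported in $Z$. By (6) their $L_q$ norms are $\lesssim t^{p-1}$, and
$$\|\psi_1-b^{1-p}\varphi(h)\|_q+\|\psi_2+c^{1-p}\varphi(h)\|_q\lesssim\|v1_Z\|^{p-1}\le K_0^{1-p}t^{p-1}.$$
Also $\|Su-Sx_j\|\le Ht^\nu$. Hence (10) implies
$$\big\langle c^{1-p}(Sx_l-Sx_j)-b^{1-p}(Sx_j-Sx_i),\varphi(h)\big\rangle\le C_p\,\eta\,t^{p-1},$$
where
$$\eta=Dt^{1-p}+Ht^\nu+K_0^{1-p}A.$$

As $h$ varies, $\varphi(h)$ runs through all elements of $L_q$ of norm $t^{p-1}$ supported in $Z$. Consequently the restrictions to $Z$ of
$$w_1=a_2-a_1,\qquad w_2=a_3-a_2,\qquad w_3=2^{1-p}(a_2+a_3)-a_1$$
have norm at most $C_p\eta$. Now
$$(2^{2-p}-1)a_1=w_3-2^{1-p}(2w_1+w_2).$$
Since $p\ne2$, we get $A\le C_p'\eta$. If $K_0$ is large enough, the last term of $\eta$ can be absorbed, and $A\le2C_p'(Dt^{1-p}+Ht^\nu)$. Finally $\|(Sx-Sy)1_Z\|\le3A$. □

**Corollary 4.2.** *Let $p,S,x,y$ be as in Lemma 4.1 and let $\alpha>0$.*

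(a) *If $M\ge1$, $\lambda\ge0$, $\|(x-y)1_Z\|\le M\lambda$ and $\alpha\|(Sx-Sy)1_Z\|\ge\lambda/2$, then*
$$\lambda^p\lesssim M^{1-p}\alpha D(x,y)+M^\beta\tau^p.$$

(b) *There is a function $u\ge0$ such that $\alpha|Sx-Sy|\le|x-y|+u$ pointwise and*
$$\|u\|^p\lesssim\alpha D(x,y)+\tau^p.$$

**Proof.** For (a) we may assume $\lambda>0$. Lemma 4.1 with $t=K_0M\lambda$ gives
$$\lambda\lesssim\alpha H(M\lambda)^\nu+\alpha D(x,y)(M\lambda)^{1-p}.$$
Thus $\lambda^{1-\nu}\lesssim\alpha HM^\nu$ or $\lambda^p\lesssim M^{1-p}\alpha D(x,y)$, and (a) follows.

For (b) let $Z=\{\alpha|Sx-Sy|>|x-y|\}$ and $u=\alpha|Sx-Sy|1_Z$. Apply (a) with $M=1$ and $\lambda=\|u\|$. □

**Theorem 4.3.** *Let $X=L_p(\mu;V)$ with $1<p<2$. The Mann step $x^+=(1-\alpha)x+\alpha Tx$ has*

- *order $p/(1-\nu)$ if $\nu<1-p/2$,*
- *every order $r\in(1,2)$ if $\nu=1-p/2$,*
- *order $2$ if $\nu>1-p/2$.*

*Hence, on $\mathcal S(\nu,H,R)$, Algorithm 3.1 uses $O(\kappa^\gamma)$ evaluations in the first case and $O(\kappa^2)$ in the third. The constants depend only on $p$ and $\nu$.*

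**Proof.** Let $w=\alpha Sx$, so that $x^+=x-w$. Put $Z_j=\{|x|\le2^j|w|\}$ and $\lambda_j=\|w1_{Z_j}\|$. By (7) and (9),
$$B(x^+,x)\lesssim\sum_{j\ge1}2^{j(p-2)}\lambda_j^p .$$

Let $M\ge1$. We apply Corollary 4.2(a) to the pair $x,0$ with $2^jM$ in place of $M$. Together with (5) and the trivial bound $\lambda_j\le\sigma\rho$, this gives
$$\lambda_j^p\lesssim(2^jM)^{1-p}\alpha D(x)+M^\beta\sigma^p\rho^p\min\{1,(2^j\sigma)^\beta\}.$$
Therefore
$$B(x^+,x)\lesssim M^{1-p}\alpha D(x)+M^\beta\sigma^p\rho^p\,\Sigma,\qquad\Sigma=\sum_{j\ge1}2^{j(p-2)}\min\{1,(2^j\sigma)^\beta\}.$$

Fix $M$ so large that the first term contributes at most $(p-1)\alpha D(x)$. Since $D(x)\ge\|x\|^p$, we obtain
$$\|x^+\|^p=\|x\|^p-p\alpha D(x)+B(x^+,x)\le(1-\alpha)\|x\|^p+C\sigma^p\rho^p\,\Sigma .$$

The three cases of the theorem are $\beta<2-p$, $\beta=2-p$ and $\beta>2-p$. Splitting the sum at $2^j\sigma=1$ gives, respectively,
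$$\Sigma\lesssim\sigma^\beta,\qquad\Sigma\lesssim\sigma^{2-p}\big(1+\log(1/\sigma)\big),\qquad\Sigma\lesssim\sigma^{2-p}.$$
This proves the stated orders. The evaluation counts follow from Theorem 3.2. □

We have $\gamma<2$ exactly when $\nu>1-p/2$. The familiar rotation example shows that, in complex spaces, the Mann iteration is then slower than the iteration of Theorem 3.3.

**Proposition 4.4.** *Let $X$ be a nonzero complex $L_p$ space, $1<p\le2$, and let $R=2\varepsilon$ and $\kappa>12$. There is an $S\in\mathcal S(\nu,H,R)$ for which the Mann iteration from $0$, with arbitrary real step sizes, needs at least $\kappa^2/144-1$ steps to reach accuracy $\varepsilon$.*

**Proof.** Choose $s\in\mathbb C$ with $\operatorname{Re}s=1$ and $|s|=\kappa/12$, and choose $x^*$ of norm $R$. Then $Sx=s(x-x^*)$ belongs to the class. Each step multiplies the squared error by $|1-\alpha s|^2\ge1-|s|^{-2}$. Halving the error takes at least $\log4/\big(-\log(1-|s|^{-2})\big)\ge|s|^2-1$ steps. □

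## 5. Two-step iterations on $L_p$

To pass the threshold $\nu=1-p/2$, we measure increments of $S$ by the function $g$ instead of the norm.

Both $g(t,s)$ and $s(t+s)^{p-2}$ increase with $s$. It follows that
$$s'\,s(t+s)^{p-2}\le g(t,s)+g(t,s'). \tag{11}$$
For $0\le c\le1$ we also have
$$g(t,cs)\le c^pg(t,s),\qquad g(t,s+s')\le4g(t,s)+4g(t,s'),\qquad g(t,s)\le s^p. \tag{12}$$

**Lemma 5.1.** *Let $1<p\le2$ and $\delta>0$. There is $C_\delta$, depending only on $p,\nu,\delta$, with the following property. Let $S\in\mathcal S(\nu,H,R)$ and $\alpha>0$, and let $x,x'$ be within distance $2R$ of $x^*$. Put*
$$\Delta(u)=\int g(|x-x^*|,|u|)\,d\mu .$$
*Then*
$$\Delta\big(\alpha(Sx'-Sx)\big)\le\delta\big(\Delta(x'-x)+\alpha D(x)+\alpha D(x')\big)+C_\delta\tau^p.$$

**Proof.** Let $x^*=0$, $h=x'-x$ and $W=\alpha S$. For $p=2$ the left side is at most $(\alpha H)^2\|h\|^{2\nu}\le\delta\|h\|^2+C_\delta\tau^2$. So let $p<2$. Put
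$$e_s=W(sx')-W(sx),\qquad\Gamma=\sup_{0\le s\le1}\Delta(e_s),$$
$$\Lambda=\Delta(h)+\alpha D(x)+\alpha D(x')+\tau^p.$$
The number $\Gamma$ is finite by (3) and (12).

*Step 1. Pairs joining the two segments.* Let $0\le s_0<s_1\le1$ and $b=s_1-s_0$. The function $s\mapsto\langle S(sx),\varphi(x)\rangle$ is nondecreasing, and likewise for $x'$. Hence
$$D(s_1x,s_0x)\le b^{p-1}D(x),\qquad D(s_1x',s_0x')\le b^{p-1}D(x'). \tag{13}$$
We claim that the nonnegative numbers $P=\alpha D(s_1x',s_0x)$ and $Q=\alpha D(s_1x,s_0x')$ satisfy
$$b^{2-p}(P+Q)\lesssim\Gamma+\Lambda. \tag{14}$$

Put
$$a=W(s_1x)-W(s_0x),\qquad a'=W(s_1x')-W(s_0x'),$$
$$\psi=\varphi(bx+s_1h)-\varphi(bx),\qquad\psi'=\varphi(bx-s_0h)-\varphi(bx').$$
Then $a-a'=e_{s_0}-e_{s_1}$ and
$$P=\langle a+e_{s_1},\varphi(bx+s_1h)\rangle,\qquad Q=\langle a'-e_{s_1},\varphi(bx-s_0h)\rangle.$$
Consequently
$$
\begin{aligned}
P+Q={}&\langle a,\varphi(bx)\rangle+\langle a',\varphi(bx')\rangle\\
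&+\langle e_{s_1},\varphi(bx+s_1h)-\varphi(bx-s_0h)\rangle+\langle e_{s_0}-e_{s_1},\psi\rangle\\
&+\langle a',\psi+\psi'\rangle .
\end{aligned}
\tag{15}
$$
We multiply by $b^{2-p}$ and estimate the three lines. By (13), the first line contributes at most $\Lambda$.

Let $\Theta=|h|(b|x|+|h|)^{p-2}$, with $\Theta=0$ where $h=0$. Since $b\le1$, we have $b^{2-p}\Theta\le|h|(|x|+|h|)^{p-2}$. Thus (11) gives, for every $u$,
$$b^{2-p}\int|u|\,\Theta\,d\mu\le\Delta(u)+\Delta(h). \tag{16}$$
By (6), both right-hand factors in the second line of (15) are pointwise $\lesssim\Theta$. By (16), this line contributes $\lesssim\Gamma+\Lambda$.

For the third line we apply (8) at the point $bx$ with increments $s_1h$ and $-s_0h$, whose sum is $bh$. We get
$$|\psi+\psi'|\lesssim\frac{|h|}{b|x|+|h|}\,\Theta .$$
Corollary 4.2(b) and (13) give $|a'|\le b|x|+|h|+u$ with $\|u\|^p\lesssim\Lambda$. Hence
$$|a'|\,|\psi+\psi'|\lesssim(|h|+u)\,\Theta.$$
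By (16) and (12), the third line contributes $\lesssim\Lambda$. This proves (14).

*Step 2. The bound for $\Gamma$.* Fix $s\in[0,1]$ and $M\ge1$, and write $e=e_s$. Put
$$Y=\{|h|\le M|e|\},\qquad Z_j=Y\cap\{|x|\le2^j|e|\},\qquad\lambda_j=\|e1_{Z_j}\|.$$
Using (12) outside $Y$ and (9) on $Y$, we have
$$\Delta(e)\le M^{-p}\Delta(h)+2\sum_{j\ge1}2^{j(p-2)}\lambda_j^p. \tag{17}$$

For $j\ge1$ let $b=2^{-j}$ and choose $s'\in[0,1]$ with $|s-s'|=b$. Then
$$e=\big[W(sx')-W(s'x)\big]-\big[W(sx)-W(s'x)\big].$$
One of the two brackets has norm at least $\lambda_j/2$ on $Z_j$. For both pairs $(sx',s'x)$ and $(sx,s'x)$, the difference of the two points is bounded on $Z_j$ by $b|x|+|h|\le2M|e|$. By (14) and (13), for both pairs $\alpha$ times the quantity $D$ is $\lesssim b^{p-2}(\Gamma+\Lambda)$.

Fix $\eta>0$, depending only on $p$ and $\nu$, with $\eta\beta<2-p$. Corollary 4.2(a), with $2^{1+j\eta}M$ in place of $M$, yields
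$$2^{j(p-2)}\lambda_j^p\lesssim M^{1-p}2^{-j\eta(p-1)}(\Gamma+\Lambda)+M^\beta2^{j(p-2+\eta\beta)}\tau^p.$$
Both terms are summable in $j$. Inserting this in (17) and taking the supremum over $s$, we obtain
$$\Gamma\le CM^{1-p}(\Gamma+\Lambda)+CM^\beta\tau^p,$$
where $C$ depends only on $p$ and $\nu$. Choose $M$ with $CM^{1-p}\le\frac12\min\{1,\delta\}$. Then
$$\Delta(e_1)\le\Gamma\le\delta\Lambda+2CM^\beta\tau^p. \qquad\square$$

The Ishikawa step supplies a negative multiple of $D$ at only one of the two points in this lemma. A small share of the Mann step supplies the other.

**Theorem 5.2.** *Let $X=L_p(\mu;V)$ with $1<p\le2$. There is $\theta\in(0,1/2)$, depending only on $p$, such that the step*
$$
\begin{aligned}
y&=(1-\alpha)x+\alpha Tx,\\
y'&=(1-\alpha)x+\alpha Ty,\\
x^+&=\theta y+(1-\theta)y'
\end{aligned}
$$
*has order $p/(1-\nu)$ for every $0\le\nu<1$. With this step, Algorithm 3.1 uses at most $C(p,\nu)\kappa^\gamma$ evaluations of $S\in\mathcal S(\nu,H,R)$.*

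**Proof.** Let $h=x-y=\alpha Sx$ and $\Delta(u)=\int g(|y|,|u|)\,d\mu$. Note that $\|y\|\le(1+\sigma)\rho\le2R$. Since $D(x)\ge\|x\|^p$,
$$\|y\|^p\le(1-\alpha)\|x\|^p-(p-1)\alpha D(x)+B(y,x).$$
From $y'-y=(1-\alpha)(x-y)-\alpha Sy$ and $D(y)\ge\|y\|^p$ we get
$$
\begin{aligned}
\|y'\|^p&=(1-\alpha)\|x\|^p+\alpha\|y\|^p-p\alpha D(y)-(1-\alpha)B(x,y)+B(y',y)\\
&\le(1-\alpha)\|x\|^p-(p-1)\alpha D(y)-(1-\alpha)B(x,y)+B(y',y).
\end{aligned}
$$

The functions $|x|+|h|$ and $|y|+|h|$ agree up to a factor $2$. So (7) provides constants $0<c_1\le C_1$, depending only on $p$, with
$$B(x,y)\ge c_1\Delta(h),\qquad B(y,x)\le C_1\Delta(h),\qquad B(y',y)\le C_1\Delta(y'-y).$$
We also have $y'-y=-\alpha h+\alpha(Sx-Sy)$. By (12) and Lemma 5.1, applied with base point $y$,
$$B(y',y)\le4C_1\Big((\alpha^p+\delta)\Delta(h)+\delta\alpha D(x)+\delta\alpha D(y)+C_\delta\tau^p\Big).$$

Take $\theta=c_1/(12C_1)$. Then choose $\sigma_0\le1/3$ and $\delta$ so that
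$$4C_1\sigma_0^p\le c_1/12,\qquad4C_1\delta\le\min\{c_1/12,(p-1)\theta\}.$$
By convexity, $\|x^+\|^p\le\theta\|y\|^p+(1-\theta)\|y'\|^p$. We insert the preceding estimates and use $\alpha\le\sigma_0$ and $(1-\theta)(1-\alpha)\ge1/4$. The coefficients of $\Delta(h)$, $D(x)$ and $D(y)$ are then nonpositive. Hence
$$\|x^+\|^p\le(1-\alpha)\|x\|^p+4C_1C_\delta\tau^p.$$
By (5), this is (4) with $r=p/(1-\nu)$. Each step evaluates $S$ twice, so Theorem 3.2 completes the proof. □

**Remark 5.3.** Classical step sizes give the same order of convergence. Let $r=p/(1-\nu)$, and use the step of Theorem 5.2, or the Mann step if $\nu<1-p/2$. Take $\alpha_n=c/(n+n_0)$, where $c\ge r$ and $n_0$ is so large that
$$cHR^{\nu-1}\le\sigma_0n_0,\qquad K(cH)^r\le R^pn_0^{r-1}.$$
Apply (4) with $\rho=R$ and use $(t+1)^{1-r}\ge t^{1-r}-(r-1)t^{-r}$. Induction gives
$$\|x_n-x^*\|\le R\Big(\frac{n_0}{n+n_0}\Big)^{1/(1-\nu)-1/p}.$$

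## 6. Lower bounds for arbitrary methods

A *deterministic method* knows $X,\nu,H,R$ and $\varepsilon$. It evaluates $S$ at $N$ points of $X$ and then returns a point. Each of these points may be an arbitrary function of the values seen before. In a *randomized method* the points are measurable functions of those values and of a random seed.

We need a nonexpansive map of $\ell_p^d$ which moves every point by a bounded amount and reveals one coordinate at a time. For $x\in\mathbb R^d$ define
$$c_0=1+\min_ix_i,\qquad c_i=\min\{c_{i-1},x_i\},\qquad(Ux)_i=\max\{c_{i-1},x_i\}\quad(1\le i\le d).$$
This is one pass of bubble sort, which inserts $1+\min_i x_i$ at the front and discards $c_d=\min_ix_i$ at the end.

**Lemma 6.1.** *Let $1\le p<\infty$.*

(a) *The map $U$ is nonexpansive on $\ell_p^d$, and $\|Ux-x\|\le1$ for all $x$.*

(b) *If $\min_ix_i$ is attained among the first $n$ coordinates, then $Ux-x$ is supported on these coordinates and is determined by $x_1,\dots,x_n$.*

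(c) *There is $\zeta\in(\frac12,2)^d$ with $U\zeta=(1+\frac1d)\zeta$.*

**Proof.** We use the classical inequality
$$|\max\{a,b\}-\max\{a',b'\}|^p+|\min\{a,b\}-\min\{a',b'\}|^p\le|a-a'|^p+|b-b'|^p.$$
It is an equality if the two pairs are ordered in the same way. Otherwise the two differences on the left lie between those on the right and have the same sum, so convexity applies.

Let $c_i$ and $c_i'$ belong to $x$ and $x'$. Summing the inequality over $i$ gives
$$\|Ux-Ux'\|^p+|c_d-c_d'|^p\le\|x-x'\|^p+|c_0-c_0'|^p.$$
Since $c_0-c_0'=c_d-c_d'$, the map is nonexpansive. The numbers $(Ux)_i-x_i=c_{i-1}-c_i$ are nonnegative and have sum $1$. This proves (a).

Under the assumption of (b), the numbers $c_0,\dots,c_n$ are determined by $x_1,\dots,x_n$, and $c_i=c_n$ for $i\ge n$. This proves (b).

For (c) let
$$\zeta_i=\frac{(1+1/d)^{d-i}}{(1+1/d)^d-1}\qquad(0\le i\le d).$$
These numbers decrease strictly, and $\zeta_0=1+\zeta_d$. So for $\zeta=(\zeta_1,\dots,\zeta_d)$ we have $c_i=\zeta_i$ and $(U\zeta)_i=\zeta_{i-1}=(1+1/d)\zeta_i$. The bounds follow from $2\le(1+1/d)^d<3$. □

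**Theorem 6.2.** *Let $X$ be the real space $\ell_p$ or $L_p(0,1)$, where $1\le p<\infty$ and $p+\nu>1$. Suppose that*
$$\varepsilon\le R/16,\qquad H\ge12R^{1-\nu},\qquad1\le N\le(\kappa/32)^\gamma.$$
*For every deterministic method with $N$ evaluations there is an $S\in\mathcal S(\nu,H,R)$ on which its error exceeds $\varepsilon$. If $X=\ell_p$, then for every randomized method with $N$ evaluations there is such an $S$ on which the error exceeds $\varepsilon$ with probability at least $1/2$.*

**Proof.** *The operators.* Put $d=2N$ and $a=4\varepsilon N^{-1/p}$. For a signed permutation $\Pi$ of the coordinates of $\mathbb R^d$ define
$$A_\Pi x=d\big(x-a\,\Pi^{-1}U(\Pi x/a)\big),\qquad S_\Pi=I+A_\Pi.$$
On $\ell_p$ we let $A_\Pi$ act on the first $d$ coordinates and put its other coordinates equal to zero. By Lemma 6.1(a), $A_\Pi$ is accretive and
$$\|A_\Pi x-A_\Pi y\|\le2d\min\{\|x-y\|,a\}\le2d\,a^{1-\nu}\|x-y\|^\nu.$$
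Here $2d\,a^{1-\nu}\le16\varepsilon^{1-\nu}N^{1/\gamma}\le H/2$. On a ball of radius $3R$ the identity has Hölder constant at most $6R^{1-\nu}\le H/2$. By Lemma 6.1(c), the zero of $S_\Pi$ is $x^*=a\Pi^{-1}\zeta$, and
$$\|x^*\|<2a\,d^{1/p}\le16\varepsilon\le R.$$
Thus $S_\Pi\in\mathcal S(\nu,H,R)$.

*Deterministic methods on $\ell_p$.* We determine $\Pi$ while the method runs. When the $n$-th point $x$ is presented, positions $1,\dots,n-1$ have been assigned. Among the remaining coordinates in $\{1,\dots,d\}$ choose one where $|x_i|$ is largest. Assign it to position $n$, with a sign that makes $(\Pi x)_n\le0$.

However $\Pi$ is completed, we have $(\Pi x)_j\ge(\Pi x)_n$ for $j>n$. By Lemma 6.1(b), the value $S_\Pi x$ is the same for all completions, and we report this value.

After $N$ evaluations the method returns a point $y$. We assign the last $N$ positions with signs such that $(\Pi y)_j\le0$ for $j>N$. The operator $S_\Pi$ agrees with all the reported values, and
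$$\|y-x^*\|\ge\tfrac12aN^{1/p}=2\varepsilon.$$

*Deterministic methods on $L_p(0,1)$.* Cutting the interval into $d$ pieces identifies this space isometrically with $L_p((0,1);\ell_p^d)$. We carry out the preceding construction at each point $\omega\in(0,1)$, breaking ties by a fixed rule. This gives a measurable family $\Pi(\omega)$. Put $(Sx)(\omega)=S_{\Pi(\omega)}x(\omega)$. All the estimates above hold pointwise. Since $(0,1)$ has measure one, they also hold in norm.

*Randomized methods on $\ell_p$.* Let $\delta>0$ and $b=(\delta,2\delta,\dots,d\delta)$. Replace $U$ by $\tilde U\xi=U(\xi+b)-b$, which also satisfies Lemma 6.1(a). Let the resulting operator $A$ act on coordinates $i_1<\dots<i_d$, without sign changes, and put $S=I+A$.

On these coordinates the zero of $S$ is $a\xi$, where
$$(\xi+b)+d(I-U)(\xi+b)=b.$$
This equation has a solution by the contraction principle, and strong accretivity gives $\|\xi+b-\zeta\|\le\|b\|$. Fix $\delta$ so small that all coordinates of $\xi$ lie in $(\frac12+\delta,2)$. Then $S\in\mathcal S(\nu,H,R)$ as before.

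Call a point $x$ *$n$-small* if $|x_i|\le a\delta/2$ for all $i\ge i_n$. For such a point, the least of the numbers $x_{i_j}/a+j\delta$ occurs at some $j\le n$. By Lemma 6.1(b), $Sx$ then equals the value of the truncated operator, which uses the sorting map on $i_1,\dots,i_n$ only, with the same factors $a$ and $d$.

Run the method with the $n$-th truncated operator answering the $n$-th evaluation, and count its output as point number $N+1$. The $n$-th point is a random element of $\ell_p$ that depends only on the seed and on $i_1,\dots,i_{n-1}$. Its coordinates tend to zero. We can therefore choose $i_n$ so large that this point is $n$-small with probability at least $1-1/(2N+2)$. We do this for $n=1,\dots,N+1$ and choose the remaining indices arbitrarily in increasing order.

With probability at least $1/2$, all $N+1$ points have the required property. In that event the run coincides with the run on $S$, and the error on the last $N$ chosen coordinates is at least $\frac12aN^{1/p}=2\varepsilon$. □

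Theorems 4.3, 5.2 and 6.2 combine to give the main result.

**Corollary 6.3.** *Let $X$ be the real space $\ell_p$ or $L_p(0,1)$, $1<p\le2$, and let $0\le\nu<1$. Suppose that $\varepsilon\le R/16$, $H\ge12R^{1-\nu}$ and $\kappa\ge32$. The least number $N(\varepsilon)$ of evaluations with which a deterministic method reaches accuracy $\varepsilon$ on all of $\mathcal S(\nu,H,R)$ satisfies*
$$(\kappa/32)^{p/(p-1+\nu)}<N(\varepsilon)\le C(p,\nu)\,\kappa^{p/(p-1+\nu)}.$$
*The upper bound is attained by the two-step iteration of Theorem 5.2, and by the Mann iteration if $\nu<1-p/2$.*

**Remark 6.4.** The space $L_s(0,1)$, $2<s<\infty$, contains $\ell_2$ isometrically, and $L_\infty(0,1)$ and $C[0,1]$ contain $\ell_1$ isometrically. Hence the exponent of Theorem 3.3 is also optimal in the worst case over closed subspaces of these spaces. It equals $2/(1+\nu)$ in the first case and $1/\nu$, for $\nu>0$, in the other two.

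## 7. Conclusions

In the real spaces $\ell_p$ and $L_p(0,1)$, $1<p\le2$, two evaluations per step give the optimal order for every Hölder exponent $0\le\nu<1$. For $\nu<1-p/2$ the preference of [8] for the Mann iteration is justified: no deterministic method has a better worst-case order, whatever its memory or number of inner steps.

Three questions are not settled here. We have shown that the threshold $1-p/2$ is sharp for the Mann iteration in complex $L_p$, but not in real $L_p$. For operators defined on all of $L_p$ with $p>2$, the exponents in Theorems 3.3 and 6.2 do not match. Finally, we do not know whether the doubly logarithmic factor is needed in general $p$-smooth spaces.

## References

[1] J. W. BARRETT, W. B. LIU, *Finite element approximation of the $p$-Laplacian*, Math. Comp. **61**(1993), 523–537.

[2] R. E. BRUCK, *The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space*, Bull. Amer. Math. Soc. **79**(1973), 1258–1261.

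[3] C. E. CHIDUME, *An iterative process for nonlinear Lipschitzian strongly accretive mappings in $L_p$ spaces*, J. Math. Anal. Appl. **151**(1990), 453–461.

[4] A. DAVYDOV, S. JAFARPOUR, A. V. PROSKURNIKOV, F. BULLO, *Non-Euclidean monotone operator theory and applications*, J. Mach. Learn. Res. **25**(2024).

[5] L. DIENING, F. ETTWEIN, *Fractional estimates for non-differentiable elliptic systems with general growth*, Forum Math. **20**(2008), 523–556.

[6] J. GLÜCK, *Spectral and asymptotic properties of contractive semigroups on non-Hilbert spaces*, arXiv:1410.2502.

[7] S. ISHIKAWA, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44**(1974), 147–150.

[8] K. S. KAZIMIERSKI, *Adaptive Mann iterations for nonlinear accretive and pseudocontractive operator equations*, Math. Commun. **13**(2008), 33–44.

[9] G. M. KORPELEVICH, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody **12**(1976), 747–756.

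[10] B. LEMMENS, O. VAN GAANS, *Dynamics of non-expansive maps on strictly convex Banach spaces*, Israel J. Math. **171**(2009), 425–442.

[11] W. R. MANN, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4**(1953), 506–510.

[12] A. NEMIROVSKI, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. **15**(2004), 229–251.

[13] A. S. NEMIROVSKY, D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] M. A. NOOR, T. M. RASSIAS, Z. HUANG, *Three-step iterations for nonlinear accretive operator equations*, J. Math. Anal. Appl. **274**(2002), 59–68.

[15] M. O. OSILIKE, *Ishikawa and Mann iteration methods with errors for nonlinear equations of the accretive type*, J. Math. Anal. Appl. **213**(1997), 91–105.

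[16] B. E. RHOADES, S. M. SOLTUZ, *The equivalence between Mann-Ishikawa iterations and multistep iteration*, Nonlinear Anal. **58**(2004), 219–228.

[17] F. STONYAKIN, A. GASNIKOV, P. DVURECHENSKY, M. ALKOUSA, A. TITOV, *Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle*, arXiv:1806.05140.

[18] Z.-B. XU, G. F. ROACH, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl. **157**(1991), 189–210.
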